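\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title[Block Jacobi Method under Sorting Strategies]{Convergence of the Block Jacobi Method under the Sorting Pivot Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which cyclic pivot orderings one sweep of the block Jacobi method reduces the off-norm of every symmetric matrix by a fixed factor, wherever in the cycle the sweep is started. Assume that the diagonal blocks of the transformations have singular values at least $\gamma>0$. We prove that this property holds for every sorting network, that is, for every ordering which reverses a list of the $m$ block indices by exchanging neighbors. If $\gamma\le0.655$, then no other cyclic ordering has it, whatever the block sizes. The sorting orderings form at least $2^{m^2/6-O(m)}$ weak equivalence classes, and only $2^{O(m\log m)}$ of them are generalized serial. As $\gamma\to0$, the worst-case relative reduction in one sweep lies between two powers of $\gamma$, whose exponents are given, up to constant factors, by a longest path in the network. This path length is $m-1$ for the serial orderings and $m^{2-o(1)}$ for some other sorting orderings. We also show that three sweeps give a uniform reduction under every generalized serial strategy.
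\end{abstract}

\maketitle

\section{Introduction}

This paper starts from a loss that occurs in the convergence theory of Hari and Begovi\'c Kova\v{c}~\cite{HB}. For the serial orderings with permutations, and for transformations with uniformly bounded cosines, they prove that one sweep of the block Jacobi method satisfies
\begin{equation}\label{strong}
S(A')\le c\,S(A),\qquad c<1,
\end{equation}
where $S$ is the off-norm and $c$ does not depend on the symmetric matrix $A$. They then close this class under several equivalence relations and obtain the generalized serial orderings. One of the relations is the shift, which starts the same cycle at another place. A shift preserves convergence, but it need not preserve~\eqref{strong}. For an ordering reached with $d$ shifts, their estimate holds only after $d+1$ sweeps. For which orderings do shifts cost nothing?

The convergence of the serial element-wise methods was established by Forsythe and Henrici~\cite{FH}, and an estimate of the form~\eqref{strong} by Henrici and Zimmermann~\cite{HZ}. Hansen~\cite{Han} and Shroff and Schreiber~\cite{SS} transferred convergence to equivalent and weakly equivalent orderings. Nazareth~\cite{Naz} treated a recursively defined class. The block theory is due to Drma\v{c}~\cite{Drm} and Hari~\cite{H15}. Work after~\cite{HB} covers complex block methods under the generalized serial strategies~\cite{BH24} and the de~Rijk strategy~\cite{H25}. For matrices of order four, every cyclic ordering converges with the standard angles~\cite{BH18}, although~\eqref{strong} fails for the parallel ones~\cite{BH17}.

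We show that the answer to our question is a classical family, the sorting networks made of adjacent transpositions. Write the $m$ block indices in a list, and keep exchanging two neighbors that have not yet been exchanged. The sequence of exchanged pairs will be called a \emph{sorting ordering}. Let $\gamma>0$ be the lower bound for the singular values of the diagonal blocks of the transformations. Our main result (Theorem~\ref{main}) says that for every block partition and every $\gamma\le\gamma_*=0.6558\ldots$,
\[
\text{\eqref{strong} holds for all shifts of }\cO\quad\Longleftrightarrow\quad \cO\text{ is a sorting ordering.}
\]
The implication from right to left holds for every $\gamma>0$. The converse applies to all transformation classes of~\cite{HB} when the blocks have order at least two. We do not claim it for the element-wise method with angles in $[-\pi/4,\pi/4]$.

The theorem supplies many new convergent strategies. The sorting orderings fall into at least $2^{m^2/6-O(m)}$ weak equivalence classes, and at most $8^m m!$ of these are generalized serial. It also has a quantitative form. To a sorting ordering we attach an integer $\ell$, $m-1\le\ell\le m^2/4$, defined by a longest path problem. If $\eta$ is the supremum of $S^2(A')/S^2(A)$, then for $\gamma\le\gamma_*$
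\begin{equation}\label{twosided}
\frac{(\gamma/2)^{4\ell}}{2m^4}\ \le\ 1-\eta\ \le\ \frac{\gamma^{\,\ell-m/2}}{(1-\gamma^2)^{m(m-1)/2}} .
\end{equation}

Section~2 fixes the notation and replaces the $d+1$ sweeps of~\cite{HB} by three. Section~3 introduces the sorting strategies, proves their convergence and counts them. Section~4 contains the converse, and Section~5 the sharpness of the estimate. Section~6 lists open questions. The longer verifications are collected in the Appendix.

\section{Basic concepts and notation}

\subsection{Block Jacobi method}

Let $\pi=(n_1,\ldots,n_m)$, $m\ge3$, be a partition of $n$. Matrices of order $n$ are divided into blocks accordingly. Put $\cP_m=\{(i,j)\mid 1\le i<j\le m\}$ and $M=m(m-1)/2$. We often write $ij$ or $ji$ for $(i,j)$. The off-norm of a symmetric matrix is defined by $S^2(A)=\sum_{s<t}a_{st}^2$.

An \emph{elementary block matrix} with pivot pair $(i,j)$ agrees with the identity outside its \emph{pivot submatrix}, which consists of the blocks $(i,i)$, $(i,j)$, $(j,i)$, $(j,j)$. The block Jacobi method is the process
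\[
A^{(k+1)}=U_k^TA^{(k)}U_k,\quad k\ge0,\qquad A^{(0)}=A,
\]
where $U_k$ is an orthogonal elementary block matrix that diagonalizes the pivot submatrix of $A^{(k)}$.

For $0<\gamma\le1$, let $\cU_\pi(\gamma)$ be the set of orthogonal elementary block matrices with $\sigma_{\min}(U_{ii})\ge\gamma$. By the CS decomposition, $\sigma_{\min}(U_{jj})=\sigma_{\min}(U_{ii})$. The class $\mathrm{UBCE}_\pi(\varrho)$, $0<\varrho\le1$, of~\cite{HB} uses the bound $\varrho\gamma_{ij}$, where $\gamma_{ij}=3/\sqrt{(4^{n_i}+6n_j-1)(n_j+1)}$. Hence
\begin{equation}\label{ubce}
\cU_\pi(\varrho\max\gamma_{ij})\subseteq\mathrm{UBCE}_\pi(\varrho)\subseteq\cU_\pi(\varrho\min\gamma_{ij}).
\end{equation}
In the element-wise case $\pi=(1,\ldots,1)$, the rotation by $\theta$ is the matrix $U$ for which $x'=U^Tx$ is given by
\begin{equation}\label{rot}
x_i'=cx_i+sx_j,\quad x_j'=-sx_i+cx_j,\qquad c=\cos\theta,\ s=\sin\theta .
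\end{equation}

\subsection{Pivot strategies}

An \emph{ordering} $\cO=(i_0,j_0),\ldots,(i_{M-1},j_{M-1})$ lists each pair of $\cP_m$ once. The corresponding $M$ steps form a \emph{sweep}, and a cyclic strategy repeats the same ordering in every sweep. Two orderings are \emph{equivalent} if they are connected by transpositions of adjacent disjoint pairs. This happens exactly when any two intersecting pairs occur in the same order in both. A \emph{shift} of the concatenation $[\cO_1,\cO_2]$ is $[\cO_2,\cO_1]$. Equivalences and shifts generate \emph{weak equivalence}. The \emph{restriction} of $\cO$ to a set of indices keeps only the pairs inside that set.

A column-wise ordering with permutations takes, for $l=2,\ldots,m$ in turn, the pairs $(i,l)$, $i<l$, in any order. The \emph{generalized serial} orderings of~\cite{HB} arise from these by reversal, renaming of the indices and weak equivalence.

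We define
\[
\eta_{\pi,\gamma}(\cO)=\sup\,S^2(A^{(M)})/S^2(A),
\]
where the supremum is over all nondiagonal symmetric $A$ and all sweeps under $\cO$ with transformations from $\cU_\pi(\gamma)$. Thus~\eqref{strong} means $\eta_{\pi,\gamma}(\cO)<1$.

A sweep is \emph{regular} if all its pivot submatrices have simple eigenvalues. Each transformation is then determined up to the order and signs of its columns. All our lower bounds for $\eta_{\pi,\gamma}$ will come from regular sweeps, so they do not exploit the freedom of rotating within a multiple eigenvalue. It is enough to construct them element-wise.

\begin{Lemma}\label{embed}
Consider a regular element-wise sweep under a restriction of $\cO$, with all cosines at least $\gamma$. For every $\pi$ there is a regular sweep under $\cO$, with transformations from $\cU_\pi(\gamma)$, that has the same initial and final off-norm.
\end{Lemma}

\begin{proof}
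Place the given matrix on the first coordinates of the blocks concerned. Give the other coordinates large distinct diagonal entries and zero off-diagonal entries. Use the given rotations at the pairs of the restriction and the identity at all other pairs.
\end{proof}

\subsection{Block Jacobi annihilators and operators}

We use the operators of~\cite{HZ,H15,HB} without vectorizing the matrices. Let $\mathbf S_0$ be the space of symmetric matrices with zero diagonal blocks, with the Euclidean norm $S$. Let $U_k$ be any orthogonal elementary block matrix with pivot pair $(i_k,j_k)$. The \emph{annihilator} $\cR_k$ maps $X\in\mathbf S_0$ to $U_k^TXU_k$ with the pivot submatrix replaced by zero. Then
\begin{equation}\label{loss}
S^2(\cR_kX)=S^2(X)-\|X_{i_kj_k}\|_F^2,
\end{equation}
and annihilators of disjoint pairs commute. The product $\cJ=\cR_{M-1}\cdots\cR_0$ is a \emph{block Jacobi operator} of $\cO$.

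In the block Jacobi method, the off-diagonal blocks are transformed by the annihilators, and after a sweep the diagonal blocks are diagonal. Therefore
\begin{equation}\label{opmeth}
S(A^{(M)})\le\|\cJ\|\,S(A).
\end{equation}

We first show that the cost of shifts is always bounded. The function $h$ in the proof is a familiar device from the reorientation of acyclic graphs, cf.~\cite{Pre}.

\begin{Proposition}\label{three}
Fix a class of orthogonal elementary block matrices, and suppose that $\|\cJ\|\le\mu$ for all block Jacobi operators of $\cO$ built from it. If $\cO'$ is weakly equivalent to $\cO$, then $\|\cJ_3'\cJ_2'\cJ_1'\|\le\mu$ for any three block Jacobi operators of $\cO'$ built from that class.
\end{Proposition}

\begin{proof}
Repeat both orderings periodically in both directions, and let $(e,s)$ be the occurrence of the pair $e$ in sweep $s$. There is a function $h:\cP_m\to\mathbb Z$ such that the map $(e,s)\mapsto(e,s+h(e))$, from the repetition of $\cO$ to that of $\cO'$, preserves the order of occurrences of intersecting pairs. Indeed, for an equivalence take $h=0$. For the shift $[\cO_1,\cO_2]\to[\cO_2,\cO_1]$ take $h=-1$ on $\cO_1$ and $h=0$ on $\cO_2$. Along a chain, add these functions.

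If $e$ and $f$ intersect and $e$ precedes $f$ in $\cO$, then $(f,0)$ lies between $(e,0)$ and $(e,1)$. So $h(e)\le h(f)\le h(e)+1$. Any two pairs intersect a common pair. After adding a constant, we may thus assume $0\le h\le2$.

Sweeps $0,1,2$ of $\cO'$ then contain the images of all $(e,0)$. Rearrange their $3M$ annihilators in the order of the preimages. Only annihilators of disjoint pairs change places, so the product is unchanged. It now contains a block Jacobi operator of $\cO$ as a contiguous factor, and the other factors have norm at most one.
\end{proof}

Thus $d+1$ can be replaced by $\min\{d+1,3\}$ in~\cite[Theorems 3.9 and 3.11]{HB}. Three sweeps give a uniform reduction under every generalized serial strategy.

\section{Sorting strategies}

\subsection{The class of sorting orderings}

\begin{Definition}
Let $\lambda_0$ be a list of the indices $1,\ldots,m$, and let $\lambda_{k+1}$ be obtained from $\lambda_k$ by exchanging $i_k$ and $j_k$. The ordering $\cO$ \emph{sorts} $\lambda_0$ if $i_k$ and $j_k$ are neighbors in $\lambda_k$ for all $0\le k<M$. It is a \emph{sorting ordering} if it sorts some list.
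\end{Definition}

Every pair is exchanged once, so $\lambda_M$ is $\lambda_0$ read backwards. The lists serve only for bookkeeping, and no blocks of the matrix are permuted. The row-wise and column-wise orderings sort $(1,\ldots,m)$. Another example is
\begin{equation}\label{ex}
1234\xrightarrow{23}1324\xrightarrow{13}3124\xrightarrow{12}3214\xrightarrow{14}3241\xrightarrow{24}3421\xrightarrow{34}4321 .
\end{equation}
The crossings of $m$ generic lines in the plane, read from left to right, also form a sorting ordering. It sorts the list of the lines by slope.

Three indices span three pairs. We call an index the \emph{middle} of the triple if it does not belong to the second of these pairs in $\cO$. Part~(i) below is the standard description of reflection orderings, see~\cite{Papi}.

\begin{Lemma}\label{comb}
\begin{itemize}
\item[(i)] $\cO$ sorts $\lambda$ if and only if the middle of every triple stands between the other two indices in $\lambda$.
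\item[(ii)] The class of sorting orderings is closed under restriction, renaming of indices, reversal and weak equivalence.
\item[(iii)] If all restrictions of $\cO$ to four indices are sorting orderings, then so is $\cO$.
\end{itemize}
\end{Lemma}

\begin{proof}
See Appendix~\ref{A1}.
\end{proof}

In particular, the weak wavefront orderings of~\cite{SS}, which are those weakly equivalent to the serial ones, are sorting orderings.

\subsection{The depth of a sorting ordering}

By renumbering the blocks, we may assume that $\cO$ sorts $(1,\ldots,m)$. We regard the step number as time. \emph{Line} $i$ is the sequence of the $m-1$ pairs that contain $i$, in their order of occurrence. These pairs cut the time axis into $m$ intervals, the \emph{segments} of the line.

Fix $0\le p<m$. Direct line $i$ backwards in time if $i\le p$, and forwards if $i>p$. Let $\Gamma_p$ be the digraph on $\cP_m$ whose arcs join consecutive pairs of a line in its direction. The vertex $(i,j)$ is \emph{mixed} if $i\le p<j$, that is, if its two lines have opposite directions.

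Let $r\in\{p,p+1\}$, $r\ge1$. If $r\notin\{i,j\}$, then at the step $(i,j)$ both indices stand on the same side of $r$ in the current list. Accordingly, we call $(i,j)$ a \emph{left} or a \emph{right} vertex. The lines $i<r$ are directed backwards and the lines $i>r$ forwards. Hence
\begin{equation}\label{sides}
\text{each line $i\ne r$ meets its right vertices, then $ir$, then its left vertices.}
\end{equation}

\begin{Lemma}\label{acyclic}
$\Gamma_p$ has no directed cycle.
\end{Lemma}

\begin{proof}
We use induction on $p$. In $\Gamma_0$ all arcs go forwards in time. Let $p\ge1$ and take $r=p$. By~\eqref{sides}, a cycle would consist only of right vertices, only of left vertices, or only of vertices of line $p$. The last case is impossible. In the other two cases the cycle survives the deletion of the index $p$. It is then a cycle in the graph $\Gamma_{p-1}$ of the restricted ordering.
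\end{proof}

\begin{Definition}
The \emph{depth} $\ell=\ell(\cO)$ is the largest number of mixed vertices on a directed path in one of the graphs $\Gamma_1,\ldots,\Gamma_{m-1}$.
\end{Definition}

The list sorted by $\cO$ is unique up to reversal, by Lemma~\ref{comb}(i). Reversing it only reverses the arcs of these graphs, so $\ell$ is well defined. Line $1$ is a path of mixed vertices in $\Gamma_1$, and $\Gamma_p$ has $p(m-p)$ mixed vertices. Thus $m-1\le\ell\le m^2/4$.

\subsection{Convergence}

The first estimate makes no assumption on the individual transformations. It involves only their product. The proof keeps one half of the matrix, which remains triangular with respect to the current list. This idea comes from the serial Kogbetliantz method on triangular matrices, see~\cite{HV}.

\begin{Theorem}\label{LU}
Let $\cO$ sort $(1,\ldots,m)$, and let $\cJ$ be its block Jacobi operator built from orthogonal elementary block matrices $U_0,\ldots,U_{M-1}$. Let $Q_{[p]}$ be the leading principal submatrix of $Q=U_0\cdots U_{M-1}$ of order $n_1+\cdots+n_p$. Then
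\[
\|\cJ\|^2\le1-\frac{\sigma^4}{2m^4},\qquad\sigma=\min_{1\le p<m}\sigma_{\min}(Q_{[p]}).
\]
\end{Theorem}

\begin{proof}
We may assume $\sigma>0$. Take $X^{(0)}\in\mathbf S_0$ and put $X^{(k+1)}=\cR_kX^{(k)}$. Let $N_k$ keep those blocks $X^{(k)}_{rs}$ for which $r$ precedes $s$ in $\lambda_k$, and let $D_k$ keep only the block $X^{(k)}_{i_kj_k}$. All other blocks of $N_k$ and $D_k$ are zero. Then $\|N_k\|_F=S(X^{(k)})$.

The pivot submatrix of $N_k-D_k$ vanishes. Since $i_k$ and $j_k$ are neighbors, every other index precedes both or follows both. Therefore
\[
N_{k+1}=U_k^T(N_k-D_k)U_k .
\]
With $Q_k=U_0\cdots U_{k-1}$ and $L=QN_MQ^T$, this gives
\begin{equation}\label{E}
E:=N_0-L=\sum_{k=0}^{M-1}Q_kD_kQ_k^T,\qquad\|E\|_F^2\le M\Delta,
\end{equation}
where, by~\eqref{loss}, $\Delta=\sum_k\|D_k\|_F^2=S^2(X^{(0)})-S^2(\cJ X^{(0)})$.

We now recover $N_0$ from $E$. Let $Z_p$ consist of the first $n_1+\cdots+n_p$ columns of the identity. Let $F_p$ be its range and $G_p=QF_p^\perp$, with $F_0=\{0\}$. The matrix $N_0$ is strictly block upper triangular and $N_M$ is strictly block lower triangular. So
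\[
N_0F_p\subseteq F_{p-1},\qquad LG_{p-1}\subseteq G_p\subseteq G_{p-1}.
\]
The matrix $P_p=Z_p\,Q_{[p]}^{-T}Z_p^TQ^T$ is the projection onto $F_p$ along $G_p$, and $\|P_p\|_2\le1/\sigma$. Here $P_m=I$, and we put $P_0=0$. The range of
\[
W_p=P_p-P_{p-1}=(I-P_{p-1})-(I-P_p)
\]
lies in $F_p\cap G_{p-1}$. Hence $P_{p-1}N_0W_p=N_0W_p$ and $P_{p-1}LW_p=0$. Since $W_1+\cdots+W_m=I$, we obtain
\[
N_0=\sum_{p=2}^mP_{p-1}EW_p,\qquad\|N_0\|_F\le\frac{2(m-1)}{\sigma^2}\,\|E\|_F .
\]
Together with~\eqref{E}, this yields $S^2(X^{(0)})\le4(m-1)^2M\sigma^{-4}\Delta\le2m^4\sigma^{-4}\Delta$.
\end{proof}

For rotations with nonzero cosines, $\sigma>0$ is a standard consequence of the Bruhat decomposition. We need a quantitative version for blocks.

\begin{Lemma}\label{sigma}
If all $U_k$ in Theorem~\ref{LU} belong to $\cU_\pi(\gamma)$, then $\sigma\ge(\gamma/2)^{\ell}$.
\end{Lemma}

\begin{proof}
Fix $p$, take $x^{(0)}\in F_p$ and put $x^{(k+1)}=U_k^Tx^{(k)}$. The block $x_i^{(k)}$ has a constant value $x(e)$ on each segment $e$ of line $i$. With the directions of $\Gamma_p$, each vertex has two incoming and two outgoing segments. At a vertex that is not mixed, the outgoing values are an orthogonal transform of the incoming ones.

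At a mixed vertex $(i,j)$, let primes denote the values after the step. The incoming values are $x_i',x_j$, and the outgoing ones are $x_i,x_j'$. From
\[
x_i'=U_{ii}^Tx_i+U_{ji}^Tx_j,\qquad x_j=U_{ji}x_i'+U_{jj}x_j'
\]
we see that $\|x_i\|$ and $\|x_j'\|$ are at most $(\|x_i'\|+\|x_j\|)/\gamma$. So
\[
\|x_i\|^2+\|x_j'\|^2\le(2/\gamma)^2\big(\|x_i'\|^2+\|x_j\|^2\big).
\]

Put $h(e)=0$ if $e$ is the first segment of its directed line. Otherwise, let $h(e)\le\ell$ be the largest number of mixed vertices on a directed path ending at the vertex from which $e$ leaves. By Lemma~\ref{acyclic}, $h$ does not decrease from an incoming to an outgoing segment, and it increases at a mixed vertex. Hence, at every vertex, the sum of $(\gamma/2)^{2h(e)}\|x(e)\|^2$ over the outgoing segments is at most the same sum over the incoming ones.

Add these inequalities. Only the first and last segments of the lines remain. The first segments carry $x_i^{(M)}$ for $i\le p$, and $x_j^{(0)}=0$ for $j>p$. The last segments of the lines $i\le p$ carry $x_i^{(0)}$. Thus
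\[
(\gamma/2)^{2\ell}\|x^{(0)}\|^2\le\sum_{i\le p}\|x_i^{(M)}\|^2=\|Q_{[p]}^TZ_p^Tx^{(0)}\|^2 .\qedhere
\]
\end{proof}

\begin{Theorem}\label{conv}
Let $\pi$ be any partition, let $0<\gamma\le1$, and let $\cO$ be a sorting ordering of depth $\ell$. Then $\eta_{\pi,\gamma}(\cO)$, and $\|\cJ\|^2$ for every block Jacobi operator of $\cO$ built from $\cU_\pi(\gamma)$, are at most
\[
1-\frac{(\gamma/2)^{4\ell}}{2m^4}\ \le\ 1-\frac{(\gamma/2)^{m^2}}{2m^4}.
\]
\end{Theorem}

\begin{proof}
Combine Theorem~\ref{LU}, Lemma~\ref{sigma} and~\eqref{opmeth}.
\end{proof}

The last bound is the same for all sorting orderings. So $S(A^{(k)})$ tends to zero geometrically even if the ordering changes from sweep to sweep and is chosen during the computation. At each step one may take any two neighbors that have not yet met in the current sweep. Such neighbors exist until the sweep is complete.

The operator bound also extends to nonorthogonal processes, by the argument of~\cite[Corollary~5.3]{HB}. The assumptions below are those used there for the block $J$-Jacobi method.

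\begin{Corollary}
Let $A^{(k+1)}=V_k^TA^{(k)}V_k$ be a bounded sequence of symmetric matrices, where the $V_k$ are elementary block matrices and every sweep follows a sorting ordering. Suppose that $V_k-U_k\to0$ for some $U_k\in\cU_\pi(\gamma)$ with the same pivot pairs, and that the off-norms of the transformed pivot submatrices tend to zero. Then $S(A^{(k)})\to0$.
\end{Corollary}

\begin{proof}
Let $X^{(k)}$ be $A^{(k)}$ with its diagonal blocks set to zero. The assumptions give $X^{(k+1)}=\cR_kX^{(k)}+o(1)$. By Theorem~\ref{conv}, $S(X^{(sM+M)})\le\mu S(X^{(sM)})+o(1)$ with a fixed $\mu<1$. Hence $X^{(k)}\to0$. Each diagonal block was last changed as part of a pivot submatrix at most $2M$ steps earlier, so its off-norm also tends to zero.
\end{proof}

\subsection{The size of the class}

By Stanley's formula~\cite{Sta}, a given list is sorted by exactly $M!/\prod_{k=1}^{m-1}(2k-1)^{m-k}$ orderings. The total number of sorting orderings is $m!/2$ times this number. For $m=4$ it is $192$ out of $720$.

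To compare with earlier constructions, call an ordering \emph{separable} if it has at most two indices, or if the indices split into two nonempty sets such that the pairs between the sets all come first or all come last, and both restrictions are separable. This is a recursive splitting in the manner of Nazareth~\cite{Naz}. Every generalized serial ordering is weakly equivalent to a separable one.

\begin{Proposition}\label{count}
The sorting orderings form at least $2^{m^2/6-O(m)}$ weak equivalence classes. At most $8^m m!$ of these contain a separable or a generalized serial ordering.
\end{Proposition}

\begin{proof}
If $\cO$ sorts $(1,\ldots,m)$ and $a<b<c$, then the pairs $ab,ac,bc$ occur in this order or in the opposite one. These are different cyclic orders, and weak equivalence preserves the cyclic order of three mutually intersecting pairs. So two weakly equivalent orderings that sort the same list are equivalent. By Knuth~\cite[Section~9]{Knu}, the orderings that sort a given list form at least $2^{m^2/6-O(m)}$ equivalence classes.

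Now let $\cO$ be separable and sort $\lambda$. If $a,b$ lie in one set of the splitting and $z$ in the other, then $ab$ is the first or the last pair of this triple, so $z$ is not its middle. Hence both sets are intervals of $\lambda$. Moreover, the order of the three pairs is determined by $\lambda$ and by the choice ``first'' or ``last''. Thus the equivalence class of $\cO$ is determined by $\lambda$, a plane binary tree with $m$ leaves, and one bit at each inner node. There are at most $m!\,4^m2^m$ such data.
\end{proof}

\section{Orderings that contract after every shift}

Let $\gamma_*=0.6558\ldots$ be the solution in $(0,1)$ of $\gamma^2=(1-\gamma^2)^{3/2}$.

\begin{Theorem}\label{main}
Let $\pi$ be any partition with $m\ge3$ blocks and let $0<\gamma\le\gamma_*$. For an ordering $\cO$ of $\cP_m$ the following assertions are equivalent:
\begin{itemize}
\item[(i)] $\eta_{\pi,\gamma}(\cO')<1$ for every shift $\cO'$ of $\cO$, including $\cO$ itself;
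\item[(ii)] $\eta_{\pi,\gamma}(\cO')<1$ for every $\cO'$ weakly equivalent to $\cO$;
\item[(iii)] $\cO$ is a sorting ordering;
\item[(iv)] every restriction of $\cO$ to four indices is a sorting ordering.
\end{itemize}
\end{Theorem}

We always have $\gamma_{ij}\le1/\sqrt2$, and $\gamma_{ij}\le1/3$ if $n_i,n_j\ge2$. By~\eqref{ubce}, the theorem therefore holds for $\mathrm{UBCE}_\pi(\varrho)$ if $\varrho\le0.9$, and for every $\varrho$ if all $n_i\ge2$. Some upper bound on $\gamma$ is necessary, because every block Jacobi operator is zero when $\gamma=1$.

The proof uses two lemmas. The first one produces matrices with prescribed Jacobi angles.

\begin{Lemma}\label{real}
Let $\pi=(1,\ldots,1)$, let $\cO$ be a sorting ordering, and let $\theta_0,\ldots,\theta_{M-1}$ satisfy $\cos\theta_k\ne0$ and $\cos2\theta_k\ne0$. For every $d\in\mathbb R^m$ there is a unique symmetric matrix $B(\theta,d)$ with diagonal $d$ on which the rotations by $\theta_k$ perform a Jacobi sweep. It depends linearly on $d$, and the sweep is regular for $d$ outside finitely many hyperplanes.
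\end{Lemma}

\begin{proof}
The rotation by $\theta_k$ diagonalizes the pivot submatrix if and only if the pivot element equals
\begin{equation}\label{pk}
b_k=\tfrac12\tan(2\theta_k)\,\big(d_{i_k}^{(k)}-d_{j_k}^{(k)}\big),
\end{equation}
where $d^{(k)}$ is the current diagonal. The step then preserves the sum of the two diagonal entries and divides their difference by $\cos2\theta_k$. So $d^{(k)}$ is an invertible linear function of $d$, and $b=(b_k)$ is a linear function of $d$.

Let $\Phi_\theta:\mathbf S_0\to\mathbb R^M$ map $X$ to the sequence of pivot elements removed by the successive annihilators. If $\Phi_\theta X=0$, then $S(\cJ X)=S(X)$, and $X=0$ by Theorem~\ref{conv}. Since $\dim\mathbf S_0=M$, the map is invertible. The required matrix is $B(\theta,d)=\operatorname{diag}(d)+\Phi_\theta^{-1}b$. The sweep is regular unless one of the differences in~\eqref{pk} vanishes, and each of them is a nonzero linear form in $d$.
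\end{proof}

\begin{Lemma}\label{four}
After a shift and a renaming of the indices, every ordering of $\cP_4$ that is not a sorting ordering has one of the forms
\begin{itemize}
\item[(a)] $14,12,13,23,24$, with $34$ inserted somewhere before $13$;
\item[(b)] $\{12,34\},\{13,24\},\{14,23\}$, with either order inside each pair of braces.
\end{itemize}
\end{Lemma}

\begin{proof}
See Appendix~\ref{A2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{comb} and Theorem~\ref{conv} give (iv)$\Rightarrow$(iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial. Suppose that (iv) fails. A shift of a restriction is the restriction of a shift. By Lemmas~\ref{embed} and~\ref{four}, it suffices to find, for the forms (a) and (b), regular element-wise sweeps with cosines at least $\gamma_*$ and with $S(A')/S(A)$ arbitrarily close to one.

(a) Let $\theta_*=\arccos\gamma_*$, so that $c^2=s^3$ in~\eqref{rot}. By Lemma~\ref{real}, there is a matrix $B$ of order three on which the rotations by $\theta_*$ at $12,13,23$ perform a regular sweep. Put
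\[
A=\begin{bmatrix}\varepsilon B&x\\ x^T&1\end{bmatrix},\qquad x=(0,1,0)^T.
\]
Use these three rotations, and the identity at $14,24,34$. The vector $x$ changes as follows:
\[
(0,1,0)\xrightarrow{12}(s,c,0)\xrightarrow{13}(cs,c,-s^2)\xrightarrow{23}(cs,\ c^2-s^3,\ -cs-cs^2).
\]
So the pivot elements at $14$, $34$ and $24$ are zero when their turn comes. For small $\varepsilon>0$ this is a regular Jacobi sweep, with $S^2(A)=1+O(\varepsilon^2)$ and $S^2(A')\ge1$.

(b) Slow sweeps for these parallel orderings were found in~\cite{BH17}. Here is a short example. Arrange the coordinates in the order $1,3,2,4$ and put
\[
A=\begin{bmatrix}\varepsilon K&K\\ K&I+\varepsilon K\end{bmatrix},\qquad K=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad0<\varepsilon<\tfrac12 .
\]
We have $a_{12}=a_{34}=0$, and the first two steps use the identity. The rotations by $\pi/4$ at $13$ and $24$ replace each $K$ by $\operatorname{diag}(1,-1)$. Now the elements at $14$ and $23$ vanish, and the last two steps use the identity. The sweep is regular, $S^2(A)=2+2\varepsilon^2$ and $S^2(A')=2$.
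\end{proof}

\section{Sharpness of the estimate}

The depth controls the worst sweep from both sides. The next theorem completes the proof of~\eqref{twosided}.

\begin{Theorem}\label{sharp}
Let $\cO$ be a sorting ordering of depth $\ell$, let $\pi$ be any partition and let $0<\gamma\le\gamma_*$. Then
\[
1-\eta_{\pi,\gamma}(\cO)\le\gamma^{\,\ell-m/2}(1-\gamma^2)^{-M}.
\]
Consequently, as $\gamma\to0$, all limit points of $\log(1-\eta_{\pi,\gamma}(\cO))/\log\gamma$ lie between $(\ell-1)/2$ and $4\ell$.
\end{Theorem}

\begin{proof}
The inequality is proved in Appendix~\ref{A3}. The consequence follows from Theorem~\ref{conv} and $m\le\ell+1$.
\end{proof}

It remains to see how much the depth can vary. We use the following result of Balogh, Regev, Smyth, Steiger and Szegedy~\cite{BRSSS}. For some constant $C$, there are arrangements of $m$ lines containing a path that is monotone in one coordinate and has $\Omega(m^{2-C/\sqrt{\log m}})$ turns.

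\begin{Proposition}\label{range}
The row-wise and column-wise orderings have the least possible depth, $m-1$. The largest depth of a sorting ordering is $m^{2-o(1)}$.
\end{Proposition}

\begin{proof}
See Appendix~\ref{A4}.
\end{proof}

The estimates in~\cite{HZ,HB} contain products of order $m^2$ cosines. For the serial orderings, Theorem~\ref{conv} has the exponent $4(m-1)$. For the whole class of sorting orderings, however, no exponent $O(m^{2-\delta})$ with fixed $\delta>0$ is possible as $\gamma\to0$.

\section{Conclusion and future work}

For $\gamma\le\gamma_*$, the one-sweep estimate holds throughout a weak equivalence class exactly when the class consists of sorting orderings. The condition does not depend on the block sizes and can be tested on four indices at a time. Almost all of these classes lie outside the generalized serial family. For small $\gamma$, their worst-case behavior is governed by the depth.

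We have not determined which orderings contract after every shift when $\gamma_*<\gamma<1$, a range that includes the classical element-wise value $1/\sqrt2$. Nor have we described all orderings that satisfy~\eqref{strong} for one particular starting point. It would also be interesting to close the constant-factor gap between the exponents in~\eqref{twosided}.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{comb}}\label{A1}

(i) Let $\cO$ sort $\lambda$, and let $b$ stand between $a$ and $c$ in $\lambda$. Then $b$ separates $a$ from $c$ before the first pair of this triple and after the last one. So $ac$ is the second pair.

Conversely, assume the condition on triples. Reverse the order relation of $\lambda$ on the first $k$ pairs of $\cO$. The result is transitive on every triple, so it is a linear order $\lambda_k$. Two linear orders that differ on a single pair differ by an exchange of neighbors.

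(ii) Restriction, renaming, reversal and equivalence respect the middles of triples, so (i) applies. For shifts, it is enough to move the first pair to the end. Its indices are neighbors in $\lambda_M$, which is $\lambda_0$ read backwards. Hence the shifted ordering sorts $\lambda_1$.

(iii) For $m=3$ every ordering is a sorting ordering by (i), and for $m=4$ there is nothing to prove. Let $m\ge5$. By induction, the restriction to $\{1,\ldots,m-1\}$ sorts a list $\lambda$. For each triple $T$ of these indices, the restriction to $T\cup\{m\}$ sorts a list $\lambda_T$. By (i), after a reversal if necessary, $\lambda_T$ agrees with $\lambda$ on $T$.

For $a,b\in T$, the middle of $\{a,b,m\}$ determines the position of $m$ relative to $a$ and $b$ in $\lambda_T$. Any two triples containing $a$ are joined by a chain of such triples in which consecutive ones share two indices. So the side of $a$ on which $m$ stands does not depend on $T$. This extends $\lambda$ to a relation on all $m$ indices. On every triple, the relation agrees with $\lambda$ or with some $\lambda_T$. It is therefore a linear order that satisfies the condition in (i).

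\subsection{Proof of Lemma~\ref{four}}\label{A2}

The six pairs form three couples $\{12,34\}$, $\{13,24\}$, $\{14,23\}$. Replace each pair by a letter that names its couple. Up to renaming the letters there are $15$ such words. Under shifts they form five orbits, of sizes $3,1,3,6,2$, represented by
\[
abccba,\qquad abcabc,\qquad abacbc,\qquad abbcac,\qquad aabbcc .
\]
Each word comes from $48$ orderings, on which the $24$ renamings of the indices act freely. So each word has two types. They are distinguished by whether the earlier pairs of the three couples form a triangle or share an index. Representatives are as follows.
\begin{itemize}
\item $abccba$: the column-wise and the row-wise ordering.
\item $abcabc$: the ordering~\eqref{ex} and its shift by three places.
\item $abacbc$: the ordering $34,14,12,13,23,24$ and its shift by three places.
\item $abbcac$: the orderings $14,34,12,13,23,24$ and $14,12,34,13,23,24$.
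\item $aabbcc$: orderings of the form (b).
\end{itemize}
The first two items consist of sorting orderings. The next two have the form (a), up to a shift.

\subsection{Proof of Theorem~\ref{sharp}}\label{A3}

By Lemma~\ref{embed} we may take $\pi=(1,\ldots,1)$. Let $\cO$ sort $(1,\ldots,m)$.

\emph{Step 1: a path that leads away from one line.} Take a path in some $\Gamma_p$ with $\ell$ mixed vertices. Lines $p$ and $p+1$ contain $m-p$ and $p$ mixed vertices, respectively. Choose $r\in\{p,p+1\}$ so that line $r$ contains at most $m/2$ of them. By~\eqref{sides}, the path consists of right vertices, then vertices of line $r$, then left vertices. So its right part or its left part has $q\ge(\ell-m/2)/2>0$ mixed vertices.

Now direct both halves of each line $i\ne r$ away from the vertex $ir$. This keeps the arcs of $\Gamma_p$ among left vertices and reverses those among right vertices. The resulting graph on the pairs not containing $r$ is acyclic. Its mixed vertices are still those at which the two lines have opposite directions in time. It has a directed path with $q$ mixed vertices, and we may let this path begin at a mixed vertex $v$.

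Let $u$ be the line that is directed backwards in time at $v$. Extend the path to a route $\Pi$ that starts on the segment of line $u$ just before the step $ur$, follows line $u$ to $v$, follows the path, and ends on a segment $e$ leaving its last vertex. By acyclicity, $\Pi$ visits no vertex twice.

\emph{Step 2: a slow operator.} Let $Y$ be the set of vertices of $\Pi$ that are mixed or at which $\Pi$ changes line. Use the angles $\pm\arccos\gamma$ at the vertices of $Y$, with signs to be chosen, and the angle zero at all other pairs.

We assign a number to each segment of the lines $i\ne r$. The segment just before the step $ur$ on line $u$ gets the value $1$. All other segments adjacent to a vertex $ir$ get the value $0$. At the remaining vertices, taken in an order compatible with the acyclic graph, we solve~\eqref{rot} for the two outgoing values. An incoming value enters an outgoing one with the following coefficient:
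\[
\begin{array}{l|cc}
&\text{same line}&\text{other line}\\ \hline
\text{vertex not mixed}&c&\pm s\\
\text{mixed vertex}&1/c&\pm s/c
\end{array}
\]
Let $x^{(k)}$ be the vector of these values just before step $k$, with $x_r^{(k)}=0$, and let $e_r$ be the $r$th coordinate vector. The matrices
\[
X^{(k)}=x^{(k)}e_r^T+e_r(x^{(k)})^T
\]
satisfy $X^{(k+1)}=\cR_kX^{(k)}$. Their pivot elements are zero, except for the value $1$ at the step $ur$.

The value $x(e)$ is a sum over all directed routes from the initial segment of $\Pi$ to $e$. Each route contributes the product of its coefficients. This product is a constant times the product of the signs of the angles at the vertices where the route changes line. It vanishes if one of these vertices is outside $Y$. A route is determined by the set of vertices where it changes line. Hence, for independent uniform signs, the contributions of different routes are orthogonal.

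It follows that for some choice of signs $x(e)^2$ is at least the square of the contribution of $\Pi$. Since $|Y|\le M$ and the annihilators do not increase the norm,
\begin{equation}\label{big}
S^2(X^{(0)})\ge x(e)^2\ge\gamma^{-2q}(1-\gamma^2)^M .
\end{equation}

\emph{Step 3: a slow regular sweep.} Let $\theta$ be the angles just chosen. Since $\gamma<1/\sqrt2$, they satisfy the assumptions of Lemma~\ref{real}. Change the angle at $ur$ to a small $\varepsilon>0$, call the new angles $\theta_\varepsilon$, and put $A_\varepsilon=B(\theta_\varepsilon,\varepsilon^{-1}e_r)$.

We read off its pivot elements from~\eqref{pk}. Before the step $ur$ they are zero, and the diagonal does not change. At that step the pivot element is $\pm\tan(2\varepsilon)/(2\varepsilon)$, and the two diagonal entries change by $O(\varepsilon)$. The later pivot elements are zero at pairs that contain $r$, and $O(\varepsilon)$ at the other pairs.

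Since $\Phi_{\theta_\varepsilon}^{-1}\to\Phi_\theta^{-1}$, the off-diagonal part of $A_\varepsilon$ tends to $\pm X^{(0)}$. The decrease of $S^2$ during the sweep tends to $1$. An arbitrarily small change of the diagonal in $B(\theta_\varepsilon,\cdot)$ makes the sweep regular. By~\eqref{big},
\[
1-\eta_{\pi,\gamma}(\cO)\le\frac1{S^2(X^{(0)})}\le\gamma^{\,\ell-m/2}(1-\gamma^2)^{-M}.
\]

\subsection{Proof of Proposition~\ref{range}}\label{A4}

In a serial ordering, the pairs of each line occur in increasing order of the other index. In $\Gamma_p$, an arc along a line $j>p$ therefore increases the other index, and an arc along a line $i\le p$ decreases it. So no arc leads from a vertex that is not mixed to a mixed one. Along an arc between mixed vertices $(i,j)$, the difference $j-i$ decreases. Hence $\ell\le m-1$.

For the second assertion, take the arrangement from~\cite{BRSSS}, with a path that is monotone in $y$ and has $T=m^{2-o(1)}$ turns. A small perturbation preserves the turns. We may thus assume that the lines are $x=\alpha_iy+\beta_i$, with distinct $\alpha_i$ and no three lines concurrent.

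Rank the lines by $\alpha_i$. Different turns use different pairs of lines, and at most $mg$ pairs have rank difference at most $g$. So at least $T/2$ turns have rank difference greater than $T/(2m)$. Consequently, one of the $m-1$ gaps between consecutive $\alpha_i$ separates the two lines of at least $T^2/(4m^2)$ turns.

Apply the shear $x\mapsto x-\alpha y$, with a generic $\alpha$ in that gap. The crossings now have distinct abscissas. At each of the turns just counted, one line has negative slope and the other has positive slope. Number the lines by increasing slope, and let $p$ of them have negative slope. The crossings, read from left to right, form an ordering that sorts $(1,\ldots,m)$. Moving upwards means moving to the left on the lines $i\le p$ and to the right on the others. So the monotone path gives a directed path in $\Gamma_p$, and
\[
\ell\ge T^2/(4m^2)=m^{2-o(1)} .
\]

\end{document}
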